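# Best Basis Denoising Without Sparsity: Polylogarithmic Regret in Gaussian Noise of Known Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal of length $N$ is observed in white Gaussian noise of known variance $\sigma^2$, and $M$ orthonormal bases are available. We show that, for every signal, one denoiser matches the total mean square error of the best basis and the best hard threshold up to an additive $O(\sigma^2\log(MN)\log^2N)$. Every method that selects a subspace loses order $\sigma^2\sqrt N$ on some signal. The result extends to finite families of coordinatewise denoisers whose scalar rules have bounded maximal risk.**

**When the scalar rules are posterior means for priors on a fixed bounded interval, we find the exact order of the worst-case price of not knowing the basis. It is $\sigma^2\log M\cdot\log t/\log\log t$, where $t=N/\log M$ is large. The proofs rest on a reverse Poincaré inequality for the difference of two nonlinear denoisers that act in different bases.**

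***Index Terms*—Aggregation, best basis, empirical Bayes, oracle inequality, thresholding.**

## I. Introduction

Most guarantees for best basis denoising are informative only when the signal is sparse in one of the bases. Beheshti and Dahleh [1] drew attention to the opposite case, in which many coefficients are comparable to the noise. They proposed to estimate the reconstruction error of each candidate subspace and to choose the threshold and the basis from these estimates. Their bounds are derived for a fixed subspace. They leave open how closely a method can approach the error of the best basis and threshold.

For a nonsparse signal the best total error is of order $N\sigma^2$, as is the error of the noisy data. A useful guarantee must therefore have leading constant one, and the quantity of interest is the additive loss, or *regret*. Estimates of the error fluctuate by order $\sqrt N\sigma^2$, and no method that selects a subspace can guarantee a smaller regret.

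We show that this barrier belongs to selection and not to the denoising problem. For arbitrary signals, the regret can be reduced to the description length of the basis and thresholds, multiplied by $\sigma^2\log^2N$. For posterior means of priors on a fixed bounded interval, we determine the best possible multiplier up to constants. It grows with $N$, in contrast with the constant multiplier for linear projections. The noise variance is assumed known throughout.

The main step concerns two smooth denoisers that act coordinatewise in different bases. If their outputs are close in mean square, then so are their Jacobians, whatever the angles between the bases. The *difference* of their errors can then be estimated much more accurately than either error.

Section II states the problem, and Section III discusses earlier methods. Section IV gives the method and the results. Sections V and VI compare denoisers in different bases. Section VII treats thresholding, Section VIII proves optimality, and Section IX concludes.

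## II. Denoising Problem and Coordinatewise Denoisers

We observe
$$y=\bar y+w,\qquad w\sim\mathcal N(0,\sigma^2I_N),\qquad N\ge2,$$
where $\bar y\in\mathbb R^N$ is deterministic and unknown. We rescale so that $\sigma=1$. The total mean square error of a denoiser $f$ is
$$R(f)=\mathrm E\|f(y)-\bar y\|^2 .$$
This is $N$ times the expected reconstruction error of [1].

A denoiser is *coordinatewise* in the orthonormal basis $u_1,\dots,u_N$ if
$$f(y)=\sum_{i=1}^N\eta_i(\langle u_i,y\rangle)\,u_i$$
for measurable scalar rules $\eta_i$. Let $\xi$ denote a standard Gaussian variable, with density $\phi$. The risk of a scalar rule is
$$r(\eta,\theta)=\mathrm E\big(\eta(\theta+\xi)-\theta\big)^2,$$
so that $R(f)=\sum_i r(\eta_i,\langle u_i,\bar y\rangle)$. Hard thresholding is the rule $\eta_\tau(t)=t\,\mathbf 1\{|t|\ge\tau\}$, for $0\le\tau\le\infty$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_A$ denotes a constant depending only on $A$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm. The orthonormal Hermite polynomials for $\xi$ are $H_0,H_1,\dots$. Finally,
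$$\kappa(t)=\min\{k\in\{1,2,\dots\}:k^k\ge t\},$$
which is asymptotic to $\log t/\log\log t$.

## III. Existing Methods

Donoho and Johnstone [2] bound the error of best basis thresholding by a logarithmic multiple of an ideal error. For a nonsparse signal, such a bound exceeds the error of the noisy data.

The methods in [1] and [3] select by an estimate of the error. Stein's unbiased estimate [4] plays this role for soft thresholding [5] and for general Lipschitz denoisers [6]. Added noise gives risk estimates for discontinuous denoisers [7].

Mixing gives leading constant one and regret $O(\log M)$ for $M$ projections [8], and similar results hold for affine denoisers [9]–[11]. Thresholding is not affine. Treating its possible supports as separate projections costs order $N$ when a fixed fraction of the coefficients is kept.

In a single known basis, empirical Bayes methods have polylogarithmic regret for independent, identically distributed bounded coefficients [12]. The exact order is $(\log N/\log\log N)^2$. The lower bound is in [13], and a recent matching upper bound is reported in [14, Sec. 2.4]. These analyses use the independence of the noisy coefficients, which fails between different bases.

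The following form of the known suboptimality of selection [15] applies to any choice of basis and threshold.

*Proposition 1:* Let $f(y)=\Pi(y)y$, where $\Pi(y)$ is any data-dependent orthogonal projection. For some signal,
$$R(f)\ge\min\{N,\|\bar y\|^2\}+c\sqrt N .$$
The two terms in the minimum are the errors of the thresholds $0$ and $\infty$.

*Proof:* Let $v=1\pm\delta$ with equal probabilities, where $\delta=c_1/\sqrt N$, and draw $\bar y\sim\mathcal N(0,vI)$. Since $\mathrm E[\bar y\mid y,v]=vy/(1+v)$, the average error of $f$ exceeds that of $\mathbf 1\{v>1\}y$ by
$$\mathrm E\left[\frac{\delta}{1+v}\,\Big|\|\Pi y\|^2-\mathbf 1\{v>1\}\|y\|^2\Big|\right].$$
For small $c_1$, the two laws of $y$ are within $0.1$ in total variation. The test that declares $v>1$ when $\|\Pi y\|^2>\|y\|^2/2$ then errs with probability at least $0.45$. Also, $\|y\|^2\ge cN$ with probability at least $0.9$. The displayed expectation is therefore at least a constant multiple of $\delta N$. ♢

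## IV. New Denoising Method and Main Results

Let $f_1,\dots,f_M$ be smooth denoisers with description lengths $\ell_j$ satisfying Kraft's inequality $\sum_je^{-\ell_j}\le1$. For a probability vector $p$, put $f_p=\sum_jp_jf_j(y)$ and
$$
\begin{aligned}
Q(p)={}&\|y-f_p\|^2+2\sum_jp_j\operatorname{div}f_j(y)\\
&+\frac12\sum_jp_j\|f_j(y)-f_p\|^2+\beta\sum_jp_j\ell_j .
\end{aligned}\tag{1}
$$
The output is $\hat f=f_{\hat p}$, where $\hat p$ minimizes this convex quadratic function. When the lengths are equal, $\beta$ has no effect.

Criterion (1) is the $Q$-aggregation criterion of [16], in the form used for affine denoisers in [10]. Our contribution is its analysis for nonlinear rules in different bases. General rules, including hard thresholding, are first replaced by smooth rules with essentially no larger risk.

### A. Arbitrary Rules

*Theorem 1:* Let each of $f_1,\dots,f_M$ be coordinatewise in its own orthonormal basis. Suppose that all their scalar rules satisfy $\sup_\theta r(\eta,\theta)\le\rho$, where $\rho\ge1$, and that $\sum_je^{-\ell_j}\le1$. There is a denoiser $\hat f$ such that, for every $\bar y\in\mathbb R^N$,
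$$R(\hat f)\le\min_j\Big\{R(f_j)+C(1+\ell_j)\log^2(\rho N)\Big\}.\tag{2}$$

*Corollary 1:* Consider a finite library of orthonormal bases with $\sum_Be^{-\ell(B)}\le1$. Let each basis $B$ be divided into $d_B\ge1$ fixed subbands. Let $f_{B,\tau}$ denote hard thresholding with one threshold per subband. There is a denoiser such that, for every $\bar y\in\mathbb R^N$,
$$R(\hat f)\le\min_B\Big\{\inf_\tau R(f_{B,\tau})+C\big(\ell(B)+d_B\log N\big)\log^2N\Big\}.\tag{3}$$

For $M$ bases and one threshold, the regret is $O(\log(MN)\log^2N)$. A wavelet packet basis with $d_B$ subbands is described by a binary tree using fewer than $2d_B$ bits. The regret against such a basis is $O(d_B\log^3N)$, although the library is exponentially large.

### B. The Exact Price for Bounded Priors

*Theorem 2:* Fix $A>0$ and let $M\ge2$.

(a) Let each of $f_1,\dots,f_M$ be coordinatewise in its own orthonormal basis. Suppose that every scalar rule is the posterior mean for some prior on $[-A,A]$. With equal lengths, the denoiser defined by (1) satisfies, for every $\bar y\in\mathbb R^N$,
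$$R(\hat f)\le\min_jR(f_j)+C_A\,\log M\cdot\kappa(N/\log M).\tag{4}$$

(b) If $N/\log M\ge C_A$, there is such a family, using one symmetric prior throughout, for which every denoiser $f$ has
$$R(f)\ge R(f_j)+c\,\log M\cdot\kappa(N/\log M)\tag{5}$$
for some $j$ and some signal whose coefficients in the $j$th basis lie in $[-A,A]$.

The rule can be learned together with the basis. Consider signals whose coefficients lie in $[-A,A]$ in at least one basis of the library. Let $R^*(\bar y)$ be the smallest error obtained by choosing such a basis and applying one measurable scalar rule to all coefficients. Both choices may depend on $\bar y$.

*Corollary 2:* For every library of $M\ge2$ bases, there is a denoiser such that, on all these signals,
$$R(\hat f)\le R^*(\bar y)+C_A(\log M+\log^2N)\,\kappa(N/\log M).$$
When $\log^2N\le\log M\le N/C_A$, this order is optimal in the worst case over libraries.

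## V. Difference of Denoisers in Two Bases

### A. Regular Rules

Let $\nu$ be a probability measure on $\mathbb R$ whose Laplace transform is everywhere finite. Define
$$\nu_t(dx)=\frac{e^{tx}\nu(dx)}{\int e^{tx'}\nu(dx')},\qquad m(t)=\int x\,\nu_t(dx).\tag{6}$$
The posterior mean for a prior $G$ has this form, with $\nu(dx)\propto e^{-x^2/2}G(dx)$.

For $a\ge1$ and an integer $k\ge3$, call $m$ *$(a,k)$-regular* if the following two conditions hold.

1. For every $t$, we have $\int|x-m(t)|^3\nu_t(dx)\le a^3$.
2. For every $\theta$, there is a number $c_\theta$ with $\mathrm E\int|x-c_\theta|^{2k+2}\nu_{\theta+\xi}(dx)\le a^{2k+2}$.

The derivatives $m'$ and $m''$ are the second and third central moments of $\nu_t$. Hence
$$0\le m'\le a^2,\qquad |m''|\le a^3.\tag{7}$$
A prior on $[-A,A]$ gives a regular rule for every $k$, with $a=\max\{1,2A\}$. The zero rule is also regular.

### B. Two Basis Vectors

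*Lemma 1:* Let $m,\tilde m$ be $(a,k)$-regular, let $u,v$ be unit vectors, and let $\theta,\tilde\theta\in\mathbb R$. Put
$$\varphi(w)=m(\theta+\langle u,w\rangle)u-\tilde m(\tilde\theta+\langle v,w\rangle)v .$$
Let $\psi=\varphi-\mathrm E\varphi-(\mathrm E\nabla\varphi)w$ be the part of $\varphi$ of Hermite degree at least two. Then
$$\mathrm E\|\nabla\psi\|_F^2\le52a^2k\,\mathrm E\|\psi\|^2+Ca^6k^{3-k}.$$

*Proof:* See Appendix A. ♢

### C. Two Complete Bases

Linear denoisers in unrelated bases can coincide. The next proof shows that the nonlinear parts of two denoisers can nearly cancel only along pairs of nearly parallel basis vectors. This is a quantitative relative of the identifiability principle of independent component analysis [17].

From now on, write
$$\Delta=Na^4k^{2-k},\qquad\Gamma=a^2k+a^4 .$$

*Lemma 2:* Let $f$ and $\tilde f$ be coordinatewise in any two orthonormal bases, with $(a,k)$-regular rules. For every signal, $h=f-\tilde f$ satisfies
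$$\mathrm E\|\nabla h(y)\|_F^2\le Ca^2k\big(\mathrm E\|h(y)\|^2+\Delta\big).\tag{8}$$

*Proof:* Denote the bases by $(u_i)$ and $(v_l)$, and put $O_{il}=\langle u_i,v_l\rangle$. Expand the scalar rules around the true coefficients:
$$m_i(\langle u_i,\bar y\rangle+\xi)=\sum_n\alpha_{in}H_n(\xi),\qquad \tilde m_l(\langle v_l,\bar y\rangle+\xi)=\sum_n\beta_{ln}H_n(\xi).$$
Since $\mathrm EH_n(\langle u_i,w\rangle)H_n(\langle v_l,w\rangle)=O_{il}^n$, the part of $h$ of degree $n$ has energy
$$W_n=\sum_i\alpha_{in}^2+\sum_l\beta_{ln}^2-2\sum_{i,l}\alpha_{in}\beta_{ln}O_{il}^{n+1}.\tag{9}$$
Moreover, $\mathrm E\|h\|^2=\sum_nW_n$ and $\mathrm E\|\nabla h\|_F^2=\sum_nnW_n$.

Match $u_i$ with $v_l$ if $O_{il}^2>1/2$. The matrix $O$ is orthogonal, so each vector has at most one partner. The vectors thus form at most $2N$ groups, each a matched pair or a single unmatched vector.

Let $W_n^\circ$ be (9) with only the matched cross terms retained. It is the sum of the energies of degree $n$ of the separate groups. For a matched pair, put $p_i=q_l=1-O_{il}^2$. For an unmatched vector, put $p_i=1$ or $q_l=1$.

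Let $n\ge2$. A matched pair satisfies
$$\alpha_{in}^2+\beta_{ln}^2-2\alpha_{in}\beta_{ln}O_{il}^{n+1}\ge(1-O_{il}^2)(\alpha_{in}^2+\beta_{ln}^2).$$
Consequently,
$$W_n^\circ\ge\sum_ip_i\alpha_{in}^2+\sum_lq_l\beta_{ln}^2 .$$
Every entry outside the matching satisfies $|O_{il}|^{n+1}\le2^{-1/2}O_{il}^2$. The squares of these entries sum to $p_i$ in row $i$ and to $q_l$ in column $l$. It follows that
$$|W_n-W_n^\circ|\le2^{-1/2}\sum_{(i,l)\text{ not matched}}O_{il}^2(\alpha_{in}^2+\beta_{ln}^2)\le2^{-1/2}W_n^\circ .\tag{10}$$

Apply Lemma 1 to each group, using the zero rule for a missing partner. Summation gives
$$\sum_{n\ge2}nW_n^\circ\le52a^2k\sum_{n\ge2}W_n^\circ+CNa^6k^{3-k}.$$
By (10), we may replace $W_n^\circ$ by $W_n$ on both sides at the cost of a constant factor. Adding $W_1\le\mathrm E\|h\|^2$ proves (8). ♢

## VI. Probabilistic Bounds and Comparison of Bases

Stein's estimate of $\|f(y)-\bar y\|^2$ is $\|y-f(y)\|^2+2\operatorname{div}f(y)-N$. For two denoisers with difference $h$, the difference of the true errors exceeds the difference of these estimates by $2D(h)$, where
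$$D(h)=\langle w,h(y)\rangle-\operatorname{div}h(y).$$

*Lemma 3:* Under the assumptions of Lemma 2, for each $t\ge1$, with probability at least $1-3e^{-t}$,
$$D(h)\le\tfrac14\|h(y)\|^2+C_0(\Gamma t+\Delta),$$
where $C_0$ is an absolute constant.

*Proof:* By (7), $\nabla h$ is symmetric with operator norm at most $a^2$. The functions $\|h\|$ and $\|\nabla h\|_F$ are Lipschitz with constants $a^2$ and $2a^3$, respectively. Gaussian concentration and the Gaussian Poincaré inequality show that, with probability at least $1-2e^{-t}$,
$$
\begin{aligned}
\|\nabla h\|_F&\le(\mathrm E\|\nabla h\|_F^2)^{1/2}+2a^3\sqrt{2t},\\
(\mathrm E\|h\|^2)^{1/2}&\le\|h\|+a^2(1+\sqrt{2t}).
\end{aligned}
$$
On this event, Lemma 2 gives, for an absolute constant $C_1\ge1$,
$$\|\nabla h\|_F^2\le C_1a^2k\big(\|h\|^2+a^4t+\Delta\big).\tag{11}$$

Set $\lambda=1/(8C_1a^2k)$. The map $w\mapsto w-\lambda h(\bar y+w)$ is a diffeomorphism. A change of variables, which is the finite-dimensional case of Ramer's formula [18], gives
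$$\mathrm E\Big[\det(I-\lambda\nabla h)\,e^{\lambda\langle w,h\rangle-\lambda^2\|h\|^2/2}\Big]=1 .$$
Since $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$,
$$\mathrm E\exp\Big(\lambda D(h)-\tfrac12\lambda^2\|h\|^2-\lambda^2\|\nabla h\|_F^2\Big)\le1 .$$
By Markov's inequality, with probability at least $1-e^{-t}$,
$$D(h)\le\lambda\big(\tfrac12\|h\|^2+\|\nabla h\|_F^2\big)+t/\lambda .$$
Substituting (11) completes the proof. ♢

*Proposition 2:* Let $f_1,\dots,f_M$ be coordinatewise with $(a,k)$-regular rules, and take $\beta=2C_0\Gamma$ in (1). For each signal, each index $j$ and each $t\ge1$, with probability at least $1-3e^{-t}$,
$$\|\hat f-\bar y\|^2\le\|f_j-\bar y\|^2+2C_0\{\Gamma(\ell_j+t)+\Delta\}.$$
Consequently,
$$R(\hat f)\le R(f_j)+C\{\Gamma(1+\ell_j)+\Delta\}.\tag{12}$$

*Proof:* On the simplex, $Q(p)$ equals $\frac12\|f_p\|^2$ plus an affine function of $p$. Its value at the $j$th vertex therefore exceeds its minimum by at least $\frac12\|f_j-\hat f\|^2$. Substitute $y=\bar y+w$ in this inequality, and use
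$$\sum_i\hat p_i\|f_i-\hat f\|^2+\|\hat f-f_j\|^2=\sum_i\hat p_i\|f_i-f_j\|^2 .$$
The result is
$$
\begin{aligned}
\|\hat f-\bar y\|^2\le{}&\|f_j-\bar y\|^2+\beta\ell_j\\
&+\sum_i\hat p_i\Big\{2D(f_i-f_j)-\tfrac12\|f_i-f_j\|^2-\beta\ell_i\Big\}.
\end{aligned}
$$
Apply Lemma 3 to each $f_i-f_j$, with $t+\ell_i$ in place of $t$. By Kraft's inequality, the failure probabilities sum to at most $3e^{-t}$. Outside these failures, every expression in braces is at most $2C_0(\Gamma t+\Delta)$. Integration over $t$ gives (12). ♢

*Proof of Theorem 2(a):* Take $a=\max\{1,2A\}$, $\ell_j=\log M$ and $k=\kappa(N/\log M)+2$. Then $k^{k-2}\ge N/\log M$, so $\Delta\le a^4\log M$. Also, $\Gamma\le C_A\kappa(N/\log M)$. Inequality (12) now gives (4). ♢

## VII. Discontinuous Rules and Thresholding

A rule with bounded maximal risk can be replaced by a regular rule, with almost no increase in risk at any value of the coefficient.

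*Lemma 4:* Suppose that $\sup_\theta r(\eta,\theta)\le\rho$, and let $0<\varepsilon\le1/2$. There is a rule $m$ of the form (6) such that
$$r(m,\theta)\le r(\eta,\theta)+\frac{\varepsilon\rho}{1-\varepsilon}\qquad\text{for all }\theta,\tag{13}$$
$$\int e^{(x-t)^2/4}\nu_t(dx)\le C/\varepsilon\qquad\text{for all }t.\tag{14}$$

*Proof:* See Appendix B. ♢

*Proof of Theorem 1:* Replace each scalar rule using Lemma 4, with $\varepsilon=1/(1+\rho N)$. Each $R(f_j)$ increases by at most one.

Let $b=\log(C/\varepsilon)$, with $C\ge1$ as in (14). Then $b\ge\log N$ and $b=O(\log(\rho N))$. By (14), $\nu_t\{|x-t|>s\}\le e^{b-s^2/4}$. Hence the $L^p(\nu_t)$ norm of $x-t$ is $O(\sqrt{b+p})$, uniformly in $t$.

The new rules are therefore $(a,k)$-regular with $k=\lceil b\rceil+2$, $c_\theta=\theta$, and $a$ a constant multiple of $\sqrt b$. Since $k^{k-2}\ge e^b\ge N$, both $\Gamma$ and $\Delta$ are $O(b^2)$. Apply (12) to the new denoisers. ♢

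*Proof of Corollary 1:* Differentiation gives
$$\frac{\partial}{\partial\tau}r(\eta_\tau,\theta)=\sum_{s=\tau\pm\theta}(\theta^2-s^2)\phi(s).$$
A summand can be negative only if $s>\tau/2$. The derivative is thus at least $-Ce^{-\tau^2/16}$, uniformly in $\theta$.

Consider the multiples of $1/N$ in $[0,4\sqrt{\log N}]$. Replacing any $\tau\in[0,\infty]$ by the largest grid point not exceeding it increases the scalar risk by at most $C/N$. On the grid, the maximal risk is at most $(1+\tau)^2\le C\log N$. A basis and its grid thresholds can be assigned length $\ell(B)+Cd_B\log N$. Theorem 1 gives (3). ♢

## VIII. Optimality and Unknown Rules

### A. Proof of Theorem 2(b)

We use a bounded prior that shares many moments with a Gaussian law, a device familiar from [19] and [20]. Such a prior reveals little about the basis, but the information it reveals changes rapidly with the signal amplitude.

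*1) The prior.* Let $X$ have the $k$-point Gauss–Hermite quadrature law for $\mathcal N(0,1)$. This law is symmetric, is supported in $[-2\sqrt k,2\sqrt k]$, and has the Gaussian moments through order $2k-1$. Its moment of order $2k$ falls short by $k!$. Thus $c_j=\mathrm EH_j(X)$ satisfies
$$c_j=0\quad(1\le j<2k),\qquad c_{2k}^2=\binom{2k}{k}^{-1}\ge4^{-k},\qquad|c_j|\le1.09\,e^k .$$
The last bound follows from Cramér's inequality $|H_j(x)|\le1.09\,e^{x^2/4}$.

Let $v>0$ and $q=v/(1+v)\le1/300$. By Mehler's formula, the density of $(\sqrt vX+\xi)/\sqrt{1+v}$ relative to the standard Gaussian law is $1+g$, where
$$g=\sum_{j\ge2k}q^{j/2}c_jH_j .$$
Put $\chi(q)=\|g\|_2$. This function is continuous, $\chi(q)/q^k$ is nondecreasing, and $\chi(q)\ge(q/2)^k$. The hypercontractive bound $\|H_j\|_4\le3^{j/2}$ gives $\|g\|_4\le2(3eq)^k$. Hence
$$\|g\|_4^2\le4\cdot2^{-k}\chi(q).\tag{15}$$

*2) Two bases in the plane.* Take independent coefficients distributed as $\sqrt vX$, either in the standard basis or in the Haar basis $(1,\pm1)/\sqrt2$. After standardization, the two relative densities of the data are
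$$(1+g(z_1))(1+g(z_2))\quad\text{and}\quad(1+g(z_+))(1+g(z_-)),$$
where $z_\pm=(z_1\pm z_2)/\sqrt2$.

For $s\ge-1$ we have $|\sqrt{1+s}-1-s/2|\le s^2/2$ and $|\sqrt{1+s}-1|\le|s|$. Up to an $L^2$ error of $4\|g\|_4^2$, the difference of the square roots of the two densities is therefore
$$\tfrac12\{g(z_1)+g(z_2)-g(z_+)-g(z_-)\}.$$
Each of the four cross terms between the bases is at most $2^{-k}\chi(q)^2$ in absolute value. By (15), for large $k$ the squared $L^2$ distance $d^2$ between the square roots satisfies
$$0.9\,\chi(q)^2\le d^2\le1.1\,\chi(q)^2 .$$

*3) One segment.* Take $n$ such pairs, with one fair bit choosing the basis for all of them. The Bhattacharyya affinity between the two laws of the data is $\alpha=(1-d^2/2)^n$. The mutual information $I(v)$ between the bit and the data obeys the standard binary-input bounds [21]
$$(1-\alpha)\log2\le I(v)\le\sqrt{1-\alpha^2}\,\log2 .$$

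Suppose that some $q_*\le1/300$ satisfies
$$n(q_*/2)^{2k}\ge10 .\tag{16}$$
Choose $q_1<q_2\le q_*$ with $n\chi(q_1)^2=0.01$ and $n\chi(q_2)^2=10$. The corresponding variances satisfy $I(v_2)-I(v_1)\ge1/2$. Also, $(q_2/q_1)^{2k}\le1000$, so $\log(v_2/v_1)\le4/k$. Thus, for some $v\in[v_1,v_2]$,
$$2vI'(v)\ge k/4 .$$

For a random vector $U$ of finite variance, the I–MMSE identity [22] states that
$$\frac{d}{dv}I(U;\sqrt vU+w)=\tfrac12\mathrm E\big\|U-\mathrm E[U\mid\sqrt vU+w]\big\|^2 .$$
Apply it with and without conditioning on the bit, and subtract. It follows that $2vI'(v)$ is exactly the increase in the Bayes error for the signal $\sqrt vU$ caused by not knowing the bit.

*4) The library.* Let $J=\lfloor\log_2M\rfloor$ and $n=\lfloor N/(2J)\rfloor$. Use $J$ independent segments. On the remaining coordinates, use the standard basis and the same prior. This gives $2^J\le M$ bases, which we supplement arbitrarily to obtain $M$.

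Given the basis, the Bayes denoiser is the corresponding $f_j$. Bayes errors add over independent segments. Hence every denoiser has average error at least $Jk/4$ above that of the correct $f_j$.

Finally, take $k=\lfloor(\kappa(n)-1)/5\rfloor$ and $q_*=A^2/(8k)$. If $N/\log M\ge C_A$, then $k$ is large, $q_*\le1/300$ and $q_*/2\ge k^{-2}$. Since $n>(5k)^{5k}$, condition (16) holds. Moreover, $v\le2q_*$, so $|\sqrt vX|\le A$. As $Jk\ge c\log M\cdot\kappa(N/\log M)$, inequality (5) follows. ♢

*Remark:* Without the restriction to $[-A,A]$, condition (16) permits $q_*=1/300$ and $k$ of order $\log n$. Project the resulting posterior mean onto $[t-T,t+T]$, where $T=2\sqrt{\log N}$. The error can increase only when $|\xi|>T$, so the scalar risk increases by at most $C/N$. The maximal risk becomes at most $(1+T)^2$. Thus, in the setting of Theorem 1 with $\rho=O(\log N)$, a regret of order $\log M\cdot\log(N/\log M)$ is unavoidable when $N/\log M$ is large.

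### B. Proof of Corollary 2

Fix a basis in which the coefficients lie in $[-A,A]$, and let $G$ be their empirical distribution. The best common rule is the posterior mean $m$ for $G$. Another rule $\tilde m$ increases the total error by $N\,\mathrm E(m(Y)-\tilde m(Y))^2$, where $Y\sim G*\mathcal N(0,1)$.

Divide the probability measures $\nu$ on $[-A,A]$ into classes by rounding the moments $\int(x/A)^j\nu(dx)$, $1\le j\le n+1$, to multiples of $1/N$. Choose one representative from each class.

The Laplace transform of each $\nu$ is at least $e^{-A|t|}$. Taylor expansion of the transform and its derivative shows that two measures in one class satisfy
$$|m(t)-\tilde m(t)|\le2Ae^{2A|t|}\left\{\frac1N+\frac{2(A|t|)^{n+1}}{(n+1)!}\right\}.$$
Gaussian moment bounds then give
$$\mathrm E(m(Y)-\tilde m(Y))^2\le C_A\big(N^{-2}+C_A^n/n!\big).$$
This is at most $C_A/N$ when $n$ is a large enough multiple of $\log N$, depending on $A$. The logarithm of the number of classes is then at most $C_A\log^2N$.

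Apply Theorem 2(a) to all pairs consisting of a basis and a representative. This proves the upper bound. The lower bound follows from Theorem 2(b), because $R^*(\bar y)\le R(f_j)$ for the signal and the index in (5). ♢

## IX. Conclusion

In white Gaussian noise of known variance, best basis thresholding can be matched without a sparsity assumption. The regret is a polylogarithmic multiple of the description length of the basis and thresholds. For posterior means of priors on a fixed bounded interval, Theorem 2 gives the exact worst-case order.

Three limitations remain.

- For general rules, the multiplier is determined only to lie between a logarithm and its square.
- Criterion (1) has one variable per candidate, and Lemma 4 uses compactness. We make no claim of efficient computation for large libraries.
- The joint estimation of the noise variance proposed in [1] is not covered. It requires a restriction on the signal, since a white Gaussian signal cannot be distinguished from additional noise.

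## Appendix A: Proof of Lemma 1

The proof compares successive derivatives, following an idea used for Gaussian mixtures in [12].

All functions depend only on the component of $w$ in the span of $u$ and $v$. Fix unit vectors $e,e'$ in this span. Put $F=\langle e',\psi\rangle$, and write $\partial$ for differentiation along $e$.

Given $w$, draw $X\sim\nu_{\theta+\langle u,w\rangle}$ and $\tilde X\sim\tilde\nu_{\tilde\theta+\langle v,w\rangle}$ independently. With the centers from the definition of regularity, set
$$S=(X-c_\theta)u+(\tilde X-\tilde c_{\tilde\theta})v,\qquad T=\big\langle e',(X-c_\theta)u-(\tilde X-\tilde c_{\tilde\theta})v\big\rangle .$$
Let $s=\langle e,S\rangle$, $b=(\mathrm E\nabla\varphi)e'$ and $U=T-\mathrm ET-\langle b,w\rangle$. Then $F=\mathrm E[U\mid w]$, and
$$\|b\|\le a^2,\qquad\|s\|_{2k+2}\le2a,\qquad\|U\|_{2k+2}\le Ca^2\sqrt k .\tag{17}$$

The conditional law of $(X,\tilde X)$ is its law at $w=0$ multiplied by $e^{\langle w,S\rangle}/Z(w)$, where $Z$ is the normalizing function. Therefore
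$$G_j:=\partial^j(ZF)=Z\,\mathrm E\big[Us^j-j\langle b,e\rangle s^{j-1}\mid w\big].$$
Put $x_j=\|G_j/Z\|_2$. Hölder's inequality and (17) give
$$x_j\le Cka^2(2a)^j,\qquad0\le j\le k .\tag{18}$$

The number $x_j$ is the norm of $G_j$ in $L^2(\mu)$, where $\mu$ is the Gaussian measure multiplied by $Z^{-2}$. Its density is proportional to $e^{-V}$, with $V=\|w\|^2/2+2\log Z$. We have
$$\partial^2V=1+2\operatorname{Var}(s\mid w)\le5a^2 .$$
The adjoint of $\partial$ in $L^2(\mu)$ is $\partial^*=-\partial+\partial V$. For smooth $G$ with compact support, integration by parts gives
$$\|\partial^*G\|_\mu^2=\|\partial G\|_\mu^2+\int(\partial^2V)G^2\,d\mu .$$
Hence
$$\langle G_{j+1},G\rangle_\mu=\langle G_j,\partial^*G\rangle_\mu\le x_j\big(\|\partial G\|_\mu^2+5a^2\|G\|_\mu^2\big)^{1/2}.$$
Take $G$ to be $G_{j+1}$ times a smooth cutoff, and let the cutoff expand. By (18), we obtain
$$x_{j+1}^2\le x_j\big(x_{j+2}^2+5a^2x_{j+1}^2\big)^{1/2},\qquad0\le j\le k-2 .\tag{19}$$

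Suppose that $x_1^2>9a^2kx_0^2$. Then $x_0>0$, since $x_0=0$ would force $x_1=0$. By (19), the ratio $x_{j+1}^2/x_j^2$ decreases by at most $5a^2$ at each step. It therefore exceeds $4a^2k$ for all $j\le k-1$, and $x_k^2\ge(4a^2k)^{k-1}x_1^2$. Combining this with (18) shows that, in every case,
$$x_1^2\le9a^2k\,\mathrm EF^2+Ca^6k^{3-k}.$$

Now $\partial F=G_1/Z-F\,\mathrm E[s\mid w]$. The inequality $s^2\le4a^2k+s^{2k}/(4a^2k)^{k-1}$, together with (17) and Hölder's inequality, gives
$$\mathrm E[F^2s^2]\le4a^2k\,\mathrm EF^2+Ca^6k^{2-k}.$$
It follows that
$$\mathrm E(\partial F)^2\le26a^2k\,\mathrm EF^2+Ca^6k^{3-k}.$$
Summing over $e,e'$ in an orthonormal basis of the span, which has at most two elements, proves the lemma. ♢

## Appendix B: Proof of Lemma 4

We apply Wald's least favorable prior argument [23] to a slightly perturbed risk. Let $\omega=(1-\varepsilon)\delta_0+\varepsilon\Lambda$, where $\Lambda$ has density $e^{-|x|}/2$, and put
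$$\tilde r(m,\theta)=\int r(m,\theta+x)\,\omega(dx).$$
For a finitely supported prior $G$, the average of $\tilde r$ under $G$ is minimized by the posterior mean $m_G$ for the prior $G*\omega$.

These rules satisfy (14). Indeed, with $\phi_1(x)=e^{x^2/4}\phi(x)$, the triangle inequality gives
$$(\omega*\phi_1)(x)\le Ce^{-|x|},\qquad(\omega*\phi)(x)\ge c\varepsilon e^{-|x|}.$$
The integral in (14) is the ratio of $G*\omega*\phi_1$ to $G*\omega*\phi$ at $t$, and so it is at most $C/\varepsilon$. In particular, each $m_G$ has bounded risk.

Fix a finite set $\Theta\subset\mathbb R$. For priors on $\Theta$, define
$$\Phi(G)=\sum_{\theta\in\Theta}G(\theta)\{\tilde r(m_G,\theta)-\tilde r(\eta,\theta)\}.$$
This function is nonpositive and is an infimum of linear functions. It is upper semicontinuous, and so it has a maximizer $G$.

For $\theta\in\Theta$ and $G_s=(1-s)G+s\delta_\theta$, we have
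$$\Phi(G)\ge\Phi(G_s)\ge(1-s)\Phi(G)+s\{\tilde r(m_{G_s},\theta)-\tilde r(\eta,\theta)\}.$$
The expression in braces is thus at most $\Phi(G)\le0$. As $s\to0$, the rules $m_{G_s}$ converge pointwise to $m_G$. Fatou's lemma gives
$$(1-\varepsilon)r(m_G,\theta)\le\tilde r(m_G,\theta)\le\tilde r(\eta,\theta)\le(1-\varepsilon)r(\eta,\theta)+\varepsilon\rho .$$
This proves (13) on $\Theta$.

Let the finite sets increase to the rational numbers. By (14) at $t=0$, the corresponding measures $\nu$ are tight. The same bound makes $e^{tx}$ and $xe^{tx}$ uniformly integrable for each $t$. Along a subsequence, the tilted measures therefore converge weakly, and the rules converge pointwise to a rule $m$ of the form (6).

Inequality (14) passes to the limit by lower semicontinuity. Fatou's lemma gives (13) at every rational $\theta$. Both risks are finite everywhere and hence continuous in $\theta$, so (13) holds on $\mathbb R$. ♢
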